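# What a Large ε Buys in Private Learning: A Converse to the Fano Bound via Data Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) protects a record with $M$ possible values against reconstruction until $\epsilon$ approaches $\log M$. This has encouraged training with large $\epsilon$, but it does not say how much can be learned within that slack. We answer the question for worst-case finite concept classes with uniformly distributed inputs. For almost every class of $\mathrm{poly}(M)$ concepts, any version of DP-SGD that learns from $n\ll\sqrt M$ records lets an informed adversary recover a record exactly with probability $\Omega(1/n^2)$, whatever the loss and the model size. Up to polylogarithmic factors, the sample complexity of DP-SGD with Rényi budget $\epsilon$ is $\sqrt M e^{-\epsilon}$ for $1\le\epsilon\le\frac14\log M$, and $\exp((\sqrt{\log M}-\sqrt\epsilon)^2)$ from there to $\log M$. The exponential mechanism needs only $O(\log M)$ records at $\epsilon=1$. Thus DP-SGD becomes sample-efficient at the point where Fano's inequality stops protecting the data. The converse extends to every training program that is much shorter than the class.

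## 1. Introduction

Differentially private training is often run with values of $\epsilon$ that give almost no guarantee against membership inference. The usual justification is that reconstructing a record is much harder than detecting it. Guo, Sablayrolles and Sanjabi (2023) made this precise using Fano's inequality. If a secret is uniform over $M$ values, an adversary recovers it with probability at most $(\epsilon+\log2)/\log M$. They concluded that $\epsilon$ may grow in proportion to $\log M$.

This settles only the privacy side of a trade-off. One raises $\epsilon$ in the hope that the learner regains most of its non-private power while reconstruction is still impossible. Later work has sharpened the bounds on the adversary, but such bounds cannot show whether this hope is justified.

In this paper we prove a converse: on almost every concept class, *DP-SGD learns only to the extent that it permits reconstruction*. We show that each possible output of the learner defines a test with a short description. A typical concept class looks random to all such tests, and the only way to learn about a random labeling is to expose labeled records.

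The resulting bound is tight throughout the range $1\le\epsilon\le\log M$. Each unit of $\epsilon$ initially divides the required number of records by $e$. Even so, that number stays exponential in the record length until $\epsilon=(1-o(1))\log M$. The obstacle lies in the training method, since the same classes are easy to learn with pure DP.

**Contributions.**

1. We define *succinct* learners, which include DP-SGD with an arbitrary loss and dimension (Section 3). We bound their accuracy by the success of a reconstruction adversary (Section 4).
2. We determine, up to polylogarithmic factors, the worst-case sample complexity of DP-SGD at every budget $\epsilon\ge1$. We give the corresponding formula for succinct learners under $f$-DP (Section 5).
3. We extend the result to small neural networks under a cryptographic assumption. For parities, we locate the threshold in $\epsilon$ unconditionally within a factor of two (Section 6).

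## 2. Background and Motivation

**Differential privacy.** A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-Rényi DP (RDP; Mironov, 2017) if $D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\epsilon$ for all adjacent datasets $S,S'$. It is $f$-DP (Dong et al., 2022) if, for all such pairs and all events $O$,
$$\mathbb P(\mathcal M(S)\in O)\le\beta\big(\mathbb P(\mathcal M(S')\in O)\big),\qquad\beta:=1-f.$$
Here $f$ is a symmetric trade-off function, so $\beta$ is concave and nondecreasing with $\beta(1)=1$. Adjacent datasets differ by adding or removing one record. Logarithms are natural.

**Semantic privacy.** Balle et al. (2022) bound the probability of reconstructing a uniform secret by $(e^\epsilon/M)^{1-1/\alpha}$ under RDP. Guo et al. (2023) obtain bounds from mutual information and Arimoto information, and Hayes et al. (2023) obtain them from binary hypothesis testing. Cairney-Leeming et al. (2026) identify a reconstruction transition when the budget is comparable to the entropy of the record. These works ask when an attack can succeed. We ask when a successful attack is the unavoidable price of learning.

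**Limits of private learning.** Any class of $N$ concepts can be learned with pure $1$-DP from $O(\log N)$ records by the exponential mechanism (Kasiviswanathan et al., 2011). Restricted mechanisms can need far more.

- Dwork et al. (2006) showed that a single non-interactive release needs $M^{\Omega(1)}$ records to answer most parity queries.
- Cheu and Ullman (2021) proved an $\Omega(\sqrt M)$ bound for agnostic parity learning at constant $\epsilon$, in the one-pass pan-private and one-round robust shuffle models.
- Asi et al. (2026) allow adaptive Gaussian sums on a reused dataset, as we do. They prove an $\Omega(\sqrt{N/\epsilon})$ bound for selection among $N$ candidates. Their records have $N$ bits, so in terms of $M$ this bound is $\sqrt{\log M/\epsilon}$.

In the other direction, Abbe et al. (2021) showed that sufficiently precise gradient descent can simulate any learner by extracting training examples. Our results show that extraction is in general necessary. Brown et al. (2021) construct tasks on which every accurate learner must memorize at a given sample size. In our tasks, a private learner with near-optimal sample size exists.

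## 3. Formalizing Learning and Reconstruction

**Learning task.** Let $\mathcal X$ have $m$ points. Records lie in $\mathcal Z=\mathcal X\times\{\pm1\}$, which has size $M=2m\ge16$. A concept is a map $c:\mathcal X\to\{\pm1\}$, and $P_c$ is the law of $(x,c(x))$ for uniform $x$. Write $\mathrm{acc}(g,c)=\mathbb P_x(g(x)=c(x))$.

A learner $\mathcal M$ maps $S=(z_1,\dots,z_n)$, where $z_i=(x_i,y_i)$, to a released output $\tau$ with density $p(\tau|S)$. An arbitrary decoder turns $\tau$ into a predictor $g_\tau$. For a class $\mathcal H=(c_1,\dots,c_N)$, define
$$\mathtt{Acc}:=\frac1N\sum_{\theta=1}^N\mathbb E_{S\sim P_{c_\theta}^n,\ \tau\sim\mathcal M(S)}\ \mathrm{acc}(g_\tau,c_\theta).$$
Both the learner and the decoder may depend on $\mathcal H$. We count records and place no limit on running time.

**Data reconstruction game.** We use the game of Guo et al. (2023) with a uniform prior. Let $Q$ be uniform on $\mathcal Z$, and draw $S\sim Q^n$. The adversary sees $\tau$ and the other records $S_{-i}$, and must guess $z_i$. Let $\pi_i$ be its posterior distribution on $\mathcal Z$, and set
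$$R_i:=\mathbb E\|\pi_i\|_\infty,\qquad\Gamma_i:=\mathbb E\|\pi_i\|_2.$$
Then $R_i$ is the optimal success probability, and $-2\log\Gamma_i$ is the Arimoto–Rényi conditional entropy of order two. Since $\|\pi\|_2^2\le\|\pi\|_\infty$, we have $R_i\ge\Gamma_i^2$. By averaging, success probability $R_i$ is attained for some fixed public set $S_{-i}$.

**DP-SGD.** After scaling the noise to unit variance, step $t=1,\dots,T$ of DP-SGD (Abadi et al., 2016) releases
$$a_t=\sum_{i\in B_t}f_t(z_i)+W_t,\qquad W_t\sim\mathcal N(0,I),\qquad\|f_t(z)\|_2\le1/\sigma.$$
The batch $B_t$ contains each index independently with probability $q$. We let the gradient map $f_t$ depend arbitrarily on $\mathcal H$, the initialization and the earlier releases. Its dimension is unrestricted. The output $\tau$ consists of the initialization and $a_1,\dots,a_T$.

A run has *budget* $\epsilon$ if $\tau$ is $(\alpha,\alpha\epsilon)$-RDP for all $\alpha\in(1,2]$. For $q=1$, the standard value is $\epsilon=T/2\sigma^2$. For $q<1$, the definition credits amplification by sampling. For an integer $K\ge M$, a run is *$K$-bounded* if $n$, $T$ and $1/\sigma$ are at most $K$ and $q$ is a fraction with denominator at most $K$. This is a mild condition, because $M$ is exponential in the record length.

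**Succinct learners.** Fix a universal machine. An output $\tau$ is *$s$-simple* if some program of at most $s$ bits computes a function $\ell:\mathcal Z^n\to\mathbb Q_{\ge0}$ such that, for a constant $C_\tau>0$,
$$e^{-1/M}\ell(S)\le C_\tau\,p(\tau|S)\le e^{1/M}\ell(S)\qquad\text{for all }S.$$
A learner is *$s$-succinct* if its output on $S\sim Q^n$ is $s$-simple with probability at least $1-1/M$.

**Lemma 1.**

*(a) Suppose the data are held by an always-halting randomized program of at most $s$ bits, which exchanges at most $s$ bits with an unrestricted analyst. The learner that releases this exchange is $O(s+\log(nM))$-succinct.*

*(b) Every $K$-bounded run of DP-SGD is $O(TM^2\log K)$-succinct. If $q=1$, it is $O(M^2\log K)$-succinct, and $\ell$ can be computed by a Boolean circuit of size $K^{O(1)}$.*

The proof is in Appendix A.1.

**Interpretation.**

1. *Succinctness concerns one output at a time.* The loss used by DP-SGD may encode the entire class. Once the transcript is fixed, its likelihood depends only on a table of inner products.
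2. *The definition is not tied to noisy sums.* The program in Lemma 1(a) may use any noise, shuffle the data, solve equations or keep hidden state. If it releases only a final model, our adversary needs only that model.
3. *Some restriction is necessary.* The likelihood of the exponential mechanism contains a normalizing sum over the whole class, and this mechanism escapes our bounds.

**Relation to prior work.** Treating a fixed transcript as a short piece of advice comes from the study of instance hiding (Abadi, Feigenbaum and Kilian, 1989). Replacing records one at a time is the method of Dwork et al. (2006) and of Cheu and Ullman (2021). We perform these replacements with the entire output held fixed, which accommodates a learner that knows the class and reuses its data.

## 4. Connecting Learning to Data Reconstruction

**Theorem 1.** *Let $N\ge(s+M)/\delta^2$, and let $\mathcal H$ consist of $N$ independent uniformly random concepts. With probability at least $1-e^{-M}$, every $s$-succinct learner, even one chosen after seeing $\mathcal H$, satisfies*
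$$\mathtt{Acc}\le\frac12+\frac12\sum_{i=1}^n\Gamma_i+\frac{10n^2}{M}+2\delta.\tag{1}$$

Call a class *$s$-generic* if (1) holds with $\delta=0.01$ for all $s$-succinct learners. On such a class, accuracy $0.6$ from $n\le\sqrt M/20$ records forces $\sum_i\Gamma_i\ge0.11$. Hence
$$\max_iR_i\ge\frac1{100n^2}.\tag{2}$$
No privacy assumption is involved. If the learner uses $\mathrm{polylog}(M)$ records, it admits exact reconstruction with probability $1/\mathrm{polylog}(M)$, against a baseline of $1/M$.

**From an output to a test.** Suppose $\tau$ was produced from randomly labeled data. We try to explain the same $\tau$ by data labeled according to $c$, replacing each record in turn with a correctly labeled draw from the adversary's posterior. If that posterior is spread out, about half of its mass agrees with a random $c$, and the replacement costs almost nothing.

> **Algorithm 1** (Relabeling a dataset under a fixed likelihood).
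>
> **Input:** a function $\ell\ge0$ on $\mathcal Z^n$, a dataset $S$ with $\ell(S)>0$, and a concept $c$.
>
> For $i=1,\dots,n$, using the current dataset:
> 1. Let $\pi$ be the distribution with $\pi(z)\propto\ell(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_n)$.
> 2. Set $k(x,y)=2\pi(x,y)\,\mathbf 1[y=c(x)]\,\mathbf 1[x\notin\{x_1,\dots,x_{i-1}\}]$ and $w=\sum_zk(z)$.
> 3. Replace $z_i$ by $z$ with probability $k(z)/\max(1,w)$. With the remaining probability $(1-w)_+$, **abort**.

Let $A_\ell(S,c)$ be the probability of aborting, and write $A_\tau$ when $\ell=p(\tau|\cdot)$. Let $p_c$ and $p_Q$ be the laws of $\tau$ under $P_c^n$ and $Q^n$.

**Lemma 2.** *For any learner, let $S\sim Q^n$ and $\tau\sim\mathcal M(S)$.*

*(a) For every concept $c$, $\ \mathrm{TV}(p_c,p_Q)\le\mathbb E A_\tau(S,c)$.*

*(b) For an independent uniformly random $c$, $\ \mathbb E A_\tau(S,c)\le\frac12\sum_i\Gamma_i+n(n-1)/M$.*

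For a succinct learner, the functions $c\mapsto A_\ell(S,c)$ form a small family. A random class has nearly the same average as a uniformly random concept on all of them at once, and Theorem 1 follows. Full proofs are in Appendix B.

## 5. Sample Complexity Bounds for DP Mechanisms

A privacy guarantee limits $\Gamma_i$, and Theorem 1 converts that limit into a lower bound on $n$. We first treat RDP. We then show that the Gaussian mechanism and randomized response attain the resulting bounds.

### 5.1. Bound from RDP

**Theorem 2.** *Let $\mathcal H$ be $s$-generic and let $1<\alpha\le2$. Any $s$-succinct $(\alpha,\epsilon)$-RDP learner with $\mathtt{Acc}\ge0.6$ uses*
$$n\ge\frac1{20}\left(\frac M{e^\epsilon}\right)^{1-1/\alpha}$$
*records. This also holds when adjacency means replacing one record.*

Up to the constant, the right side is the reciprocal of the reconstruction bound of Balle et al. (2022). Thus, if an RDP guarantee of order at most two certifies that fewer than $1/20$ of a record is reconstructed in expectation, learning is impossible.

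### 5.2. Matching Upper Bounds

**Gaussian mechanism.** Optimizing Theorem 2 over the order, at budget $\epsilon$, gives
$$\Psi(\epsilon):=\max_{1\le\alpha\le2}(Me^{-\alpha\epsilon})^{1-1/\alpha}=\begin{cases}\sqrt M\,e^{-\epsilon}&\text{if }\epsilon\le\frac14\log M,\\[2pt]\exp\big((\sqrt{\log M}-\sqrt\epsilon)^2\big)&\text{if }\frac14\log M\le\epsilon\le\log M,\\[2pt]1&\text{if }\epsilon\ge\log M.\end{cases}$$

**Theorem 3.** *Fix an integer $k\ge1$, let $M$ be sufficiently large, and let $\epsilon\ge1$.*

*(a) For all but an $e^{-M}$ fraction of the classes of size $N=M^{k+3}$, every $M^k$-bounded run of DP-SGD with budget $\epsilon$ and $\mathtt{Acc}\ge0.6$ uses at least $\Psi(\epsilon)/20$ records.*

*(b) Every class with $\log N\le M^{1/3}$ can be learned to $\mathtt{Acc}\ge0.9$ from one full-batch step with budget $\epsilon$, using $O\big(\Psi(\epsilon)\sqrt{\log M}\,\log(2N)\big)$ records.*

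On the classes in (a), the two bounds differ by a factor $O_k(\log^{3/2}M)$. No choice of architecture, loss, sampling rate or number of steps in this range improves on a single step by more than that factor. In particular, $\mathrm{polylog}(M)$ records suffice if and only if
$$\epsilon\ge\log M-O\big(\sqrt{\log M\log\log M}\big).$$

The algorithm in (b) thresholds a noisy histogram, as in sparse signal detection. Indeed, $\Psi$ is a reparametrization of the detection boundary of Ingster (1997) and Donoho and Jin (2004). Part (a) shows that adaptively chosen gradients cannot cross this boundary.

**Example.** The table compares the Fano bound with Theorem 3 as $M\to\infty$.

| $\epsilon/\log M$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Fano bound on attack success | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
| Records needed by DP-SGD | $M^{0.4}$ | $M^{0.25}$ | $M^{0.086}$ | $M^{0.018}$ | $\mathrm{polylog}\,M$ |

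**Randomized response.** Under $f$-DP, a list of $j$ guesses contains the record with probability at most $\beta(j/M)$. These list guarantees determine the sample complexity through
$$\Psi_f:=\min_{1\le j\le M}\frac{\sqrt j}{\beta(j/M)}.$$

**Theorem 4.** *On an $s$-generic class, every $s$-succinct $f$-DP learner with $\mathtt{Acc}\ge0.6$ uses at least $\Psi_f/(30\log M)$ records. Conversely, suppose $\beta(1/4)\ge1/2$, $\log N\le M^{1/3}$ and $M$ is sufficiently large. Then an $O(M)$-succinct $f$-DP learner attains $\mathtt{Acc}\ge0.9$ on any class of size $N$ with $O(\Psi_f\log(2N))$ records.*

For $(\epsilon,\delta_0)$-DP with $1\le\epsilon\le\log M$, the formula gives $\Psi_f\asymp\min\{\sqrt{Me^{-\epsilon}},1/\delta_0\}$. When $\delta_0=0$, the learner of Theorem 4 has $R_i\le e^\epsilon/M=O(\log^2(2N)/n^2)$. So (2) is also tight up to logarithmic factors.

## 6. Explicit Concept Classes

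We now replace random classes by natural ones. In this section $\mathcal X=\{0,1\}^d$ and $q=1$.

### 6.1. Small Neural Networks

**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose no circuit of size $K^C$ distinguishes the truth table of a random member of $\mathcal H$ from a uniform table with advantage more than $\delta$. Then (1) holds for every $K$-bounded full-batch run of DP-SGD.*

A run that beats (1) therefore yields a small circuit distinguishing the class from random functions, as in the natural proofs of Razborov and Rudich (1997). This holds even if computing the gradients takes unbounded time.

Assume that some polynomial-size pseudorandom function family with key length $\lambda$ is secure against circuits of size $2^{\lambda^{\Omega(1)}}$. Taking $\lambda$ to be a large enough polynomial in $d$ gives a class that satisfies Theorem 5 with $K=M^k$ and $\delta=0.01$. It consists of $2^{\mathrm{poly}(d)}$ networks of size $\mathrm{poly}(d)$. Its sample complexity under full-batch DP-SGD is $\Psi(\epsilon)$ up to $\mathrm{poly}(d)$ factors.

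### 6.2. Parities

The preceding classes are computationally hard to learn. Parities are not: they have a polynomial-time pure DP learner (Kasiviswanathan et al., 2011). A different argument shows that for DP-SGD, learning them still entails reconstruction, provided the adversary gets a second look at the gradients.

Fix $\rho\in(0,1)$. Let $R^+$ be the optimal success probability when the adversary also sees each gradient sum with independent $\mathcal N(0,\rho I)$ noise.

**Theorem 6.** *For the class of all $2^d$ parities, every full-batch run of DP-SGD satisfies*
$$\mathtt{Acc}\le\tfrac12+M^{-1/2}+3n\,(R^+)^{\frac{1-\rho}{4-2\rho}}.$$
*In particular, if $T/2\sigma^2\le(\frac12-\zeta)\log M$ with $0<\zeta<\frac12$, then $\mathtt{Acc}\le\frac12+M^{-1/2}+3nM^{-\zeta^3/12}$.*

Together with Theorem 3(b), this places the threshold for parities between $\frac12\log M$ and $\log M$. We have not closed this factor of two.

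## 7. Conclusion

Fano's inequality allows $\epsilon$ to grow almost to $\log M$ before reconstruction becomes certain. We have shown that on almost every concept class, DP-SGD needs essentially all of this allowance to learn from few records, and we have computed the cost of each smaller budget. Avoiding that cost requires a learner that is not succinct, such as one that searches the class inside the trusted computation.

These are worst-case statements, and they do not prevent DP-SGD from doing well on structured tasks at small $\epsilon$. Our upper bounds assume uniform inputs and use exhaustive decoding. The exact curve for arbitrary input distributions and the exact threshold for parities remain open.

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS, 2016.
- Abadi, Feigenbaum, Kilian. On hiding information from an oracle. *JCSS*, 1989.
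- Abbe, Kamath, Malach, Sandon, Srebro. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190, 2021.
- Asi, Feldman, Nelson, Nguyen, Talwar, Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- Balle, Cherubin, Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.
- Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- Brown, Bun, Feldman, Smith, Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- Cairney-Leeming, Bombari, Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
- Cheu, Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- Dong, Roth, Su. Gaussian differential privacy. *JRSS B*, 2022.
- Donoho, Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
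- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- Guo, Sablayrolles, Sanjabi. Analyzing privacy leakage in machine learning via multiple hypothesis testing: A lesson from Fano. ICML, 2023.
- Hayes, Mahloujifar, Balle. Bounding training data reconstruction in DP-SGD. arXiv:2302.07225, 2023.
- Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- Mironov. Rényi differential privacy. CSF, 2017.
- Razborov, Rudich. Natural proofs. *JCSS*, 1997.

## A. Method Details

### A.1. Succinctness (Proof of Lemma 1)

(a) The probability of an exchange is a product of the analyst's factors and the program's factors. The analyst's factors do not depend on $S$, so they are absorbed in $C_\tau$. Given the program, the exchange and $S$, the product of the remaining factors can be computed by enumerating the program's coin tosses.

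(b) Once $\tau$ is fixed, so is every $f_t$. Up to a factor that does not depend on $S$, the likelihood equals
$$\prod_{t=1}^T\sum_{B\subseteq[n]}q^{|B|}(1-q)^{n-|B|}\exp\Big(\sum_{i\in B}\langle a_t,f_t(z_i)\rangle-\frac12\sum_{i,j\in B}\langle f_t(z_i),f_t(z_j)\rangle\Big).$$
This expression is determined by the $T(M+M^2)$ numbers $\langle a_t,f_t(z)\rangle$ and $\langle f_t(z),f_t(z')\rangle$.

Given the past, $\langle W_t,f_t(z)\rangle$ is centered with variance at most $K^2$. By Chebyshev's inequality and a union bound, all these variables are at most $K^3$ in absolute value, except with probability $TMK^{-4}\le1/M$. On that event, every table entry is at most $2K^3$ in absolute value.

Round the entries to multiples of $K^{-5}$, so that each takes $O(\log K)$ bits. The logarithm of the likelihood changes by at most $T(n+n^2)K^{-5}\le1/(2M)$. Let $\ell$ evaluate the rounded expression within a factor $e^{\pm1/(2M)}$.

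If $q=1$, only $B=[n]$ contributes, and the tables can be summed over $t$. Then $\ell$ evaluates a single exponential whose argument has magnitude $K^{O(1)}$. This takes a circuit of size $K^{O(1)}$. ∎

### A.2. Learning from a Flagged Histogram

Both upper bounds use the same decoder. Suppose that, given $S$, each $z\in\mathcal Z$ is *flagged* independently, with probability $r_j$ if it occurs $j$ times in $S$. The score of a concept $g$ is the number of flagged points of the form $(x,g(x))$. The decoder returns a concept in $\mathcal H$ with the highest score.

**Lemma 3.** *Let $\gamma=r_1-r_0>0$, and suppose $|r_j-r_0-j\gamma|\le j\Lambda$ for all $j\ge2$. There is an absolute constant $C$ such that $\mathtt{Acc}\ge0.9$ whenever*
$$\frac{C(1+\sqrt{Mr_0})\log(2N)}\gamma\le n\le\frac{\gamma M}{C\Lambda}.$$

*Proof.* Fix the target $c$ and put $\xi=0.01$. Let $D$ be the number of records whose value occurs more than once. Since $\mathbb ED\le2n^2/M$, we have $\Lambda D\le\xi\gamma n$ except with probability $2/(\xi C)$.

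Let $n_g$ be the number of records that agree with $g$. By Hoeffding's inequality, $|n_g/n-\mathrm{acc}(g,c)|\le\xi$ for all $g\in\mathcal H$, except with probability $2Ne^{-2\xi^2n}$.

Fix a sample with both properties. The score of $g$ is a sum of independent Bernoulli variables. Its mean is within $\Lambda D$ of $mr_0+\gamma n_g$, so its variance is at most $Mr_0+2\gamma n$. By Bernstein's inequality, it deviates from its mean by more than $\xi\gamma n$ with probability at most
$$2\exp\Big(-\frac{(\xi\gamma n)^2}{2Mr_0+5\gamma n}\Big)\le2(2N)^{-\xi^2C/10}.$$

For large $C$, the total failure probability, including a union bound over $g$, is at most $0.01$. Outside these failures, $(\text{score}(g)-mr_0)/(\gamma n)$ is within $3\xi$ of $\mathrm{acc}(g,c)$ for every $g\in\mathcal H$. The maximizer then has accuracy at least $0.94$. ∎

## B. Proofs

### Proof of Lemma 2

Let $\nu(\tau,S)=M^{-n}p(\tau|S)$ be the joint density of the starting point. Let $\nu_i$ be the sub-probability density of $\tau$ and the dataset after step $i$, on the event that no abort has occurred. Define
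$$D_i(S,c)=\prod_{j\le i}2\cdot\mathbf 1[y_j=c(x_j)]\cdot\mathbf 1[x_j\notin\{x_1,\dots,x_{j-1}\}].$$

We claim that $\nu_i\le D_i\nu$. This is clear for $i=0$. At step $i$, the distribution $\pi$ is the posterior $\pi_i$ evaluated at the current dataset. Neither $k$ nor $D_{i-1}$ depends on the old value of $z_i$. Writing $S^{i\leftarrow z}$ for $S$ with $z_i$ replaced by $z$, we get
$$\nu_i(\tau,S)\le k(z_i)\sum_z\nu_{i-1}(\tau,S^{i\leftarrow z})\le k(z_i)D_{i-1}(S,c)\sum_z\nu(\tau,S^{i\leftarrow z})=D_i(S,c)\,\nu(\tau,S).$$

(a) Since $M^{-n}D_n(S,c)\le P_c^n(S)$, we have $\sum_S\nu_n(\tau,S)\le p_c(\tau)$. The algorithm never changes $\tau$, so this sum is also at most $p_Q(\tau)$. The probability of finishing is therefore at most $\int\min(p_c,p_Q)=1-\mathrm{TV}(p_c,p_Q)$.

(b) By the claim, the probability of aborting at step $i$ is at most $\mathbb E_\nu\mathbb E_c[D_{i-1}(1-w)_+]$. Fix $(\tau,S)$ and let $I=\{x_1,\dots,x_{i-1}\}$. The factor $D_{i-1}$ depends only on the values of $c$ on $I$, and its mean is at most one. On the other hand,
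$$w=1-\pi_i(I\times\{\pm1\})+\sum_{x\notin I}c(x)\big(\pi_i(x,1)-\pi_i(x,-1)\big)$$
depends only on the values of $c$ outside $I$, so it is independent of $D_{i-1}$.

The last sum is symmetric and has variance at most $\|\pi_i\|_2^2$. Its negative part therefore has mean at most $\frac12\|\pi_i\|_2$. Hence
$$\mathbb E_c[D_{i-1}(1-w)_+]\le\pi_i(I\times\{\pm1\})+\tfrac12\|\pi_i\|_2.$$
Under $\nu$, the first term has mean $\mathbb P(x_i\in I)\le2(i-1)/M$. Summing over $i$ completes the proof. ∎

### Proof of Theorem 1

We may assume $n\le\sqrt M$, since otherwise (1) is trivial. Consider two kinds of $[0,1]$-valued *tests* on concepts:

- $c\mapsto A_\ell(S,c)$, where $S$ has at most $\sqrt M$ records and $\ell$ is computed by a program of at most $s$ bits;
- $c\mapsto\mathrm{acc}(g,c)$, where $g$ is any predictor.

There are at most $2^{s+2}M^{\sqrt M}+2^{M/2}\le e^{s+M}$ tests, and they do not depend on $\mathcal H$. By Hoeffding's inequality, except with probability $e^{s+M-2N\delta^2}\le e^{-M}$, every test $\phi$ satisfies
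$$\frac1N\sum_\theta\phi(c_\theta)\le\mathbb E_c\phi(c)+\delta,\tag{3}$$
where $c$ is uniformly random. Fix such a class and any $s$-succinct learner.

Let $\tau$ be $s$-simple, with approximation $\ell$. Replacing $p(\tau|\cdot)$ by $\ell$ changes $\pi$ and $w$ by factors within $e^{\pm2/M}$. It therefore changes each replacement probability by a factor within $e^{\pm4/M}$, and the probability of finishing by a factor within $e^{\pm4n/M}$. Thus $|A_\tau-A_\ell|\le4n/M$, and (3) gives
$$\frac1N\sum_\theta A_\tau(S,c_\theta)\le\mathbb E_cA_\tau(S,c)+\delta+\frac{8n}M.$$
Average over $(\tau,S)$, allowing $1/M$ for outputs that are not simple. Both parts of Lemma 2 then give
$$\frac1N\sum_\theta\mathrm{TV}(p_{c_\theta},p_Q)\le\frac12\sum_i\Gamma_i+\delta+\frac{n^2+7n+1}M.\tag{4}$$

If $\tau$ is drawn from $p_Q$, the accuracy of $g_\tau$ averaged over $\theta$ is at most $\frac12+\delta$, by (3) for the second kind of test. Drawing $\tau$ from $p_{c_\theta}$ instead increases this average by at most the left side of (4). This proves (1). ∎

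### Proof of Theorem 2

We use the order-$\alpha$ calculation behind the Arimoto information bound of Guo et al. (2023). Fix $i$ and $S_{-i}$. Let $P_0$ be the output law with record $i$ removed, or replaced by a fixed value. Let $h_z$ be the density with respect to $P_0$ of the output law when $z_i=z$. RDP gives $\mathbb E_{P_0}h_z^\alpha\le e^{(\alpha-1)\epsilon}$.

In the game, the output has density $\frac1M\sum_zh_z$ and the posterior is $h/\sum_zh_z$. Since $\alpha\le2$, we have $\|h\|_2\le\|h\|_\alpha$, and Jensen's inequality gives
$$\mathbb E\big[\|\pi_i\|_2\,\big|\,S_{-i}\big]=\frac{\mathbb E_{P_0}\|h\|_2}M\le\frac1M\Big(\sum_z\mathbb E_{P_0}h_z^\alpha\Big)^{1/\alpha}\le\Big(\frac{e^\epsilon}M\Big)^{1-1/\alpha}.\tag{5}$$
If $n$ is below the stated bound, then also $n\le\sqrt M/20$. Inequality (1) then gives $\mathtt{Acc}\le0.5+0.025+0.025+0.02<0.6$. ∎

### Proof of Theorem 3

(a) By Lemma 1(b), all these runs are $s$-succinct with $s=O(kM^{k+2}\log M)$. For large $M$ we have $N\ge10^4(s+M)$, so the class is $s$-generic with probability at least $1-e^{-M}$. Apply Theorem 2 with RDP parameter $\alpha\epsilon$ at each order. The exponent $(1-1/\alpha)\log M-(\alpha-1)\epsilon$ is concave in $\alpha$ and is maximized at $\sqrt{\log M/\epsilon}$. Restricting to $[1,2]$ gives the formula for $\Psi$.

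(b) We may assume $\epsilon\le\log M$. Put $\mu=\sqrt{2\epsilon}$. Take one full-batch step with parameter vector $u\in\mathbb R^{\mathcal Z}$, loss $-u_z$ on record $z$, clipping norm one and $\sigma=1/\mu$. This has budget $\epsilon$. Up to sign, it releases $\mu$ times the histogram of $S$ plus standard Gaussian noise.

Flag the coordinates that exceed $t=\min(2\mu,\sqrt{2\log M})$. Then $r_0\le e^{-t^2/2}$, and Lemma 3 applies with $\Lambda=1$. Since $0\le t-\mu\le\mu$ and $\mu\ge\sqrt2$, a standard normal $G$ satisfies
$$\gamma=\mathbb P(t-\mu<G\le t)\ge\frac{e^{-(t-\mu+1/\mu)^2/2}}{\mu\sqrt{2\pi}}\ge\frac{e^{-(t-\mu)^2/2}}{9\mu}.$$
There are two cases.

- If $\epsilon\le\frac14\log M$, then $1+\sqrt{Mr_0}\le2\sqrt Me^{-2\epsilon}$ and $1/\gamma\le9\mu e^\epsilon$.
- Otherwise, $Mr_0\le1$ and $1/\gamma\le9\mu\Psi(\epsilon)$, with $\Psi(\epsilon)\le M^{1/4}$.

In both cases, the smallest $n$ satisfying the lower inequality of Lemma 3 is $O(\mu\Psi(\epsilon)\log(2N))$. For this $n$ we have $n/\gamma=O(\mu^2\sqrt M\log(2N))=o(M)$, so the upper inequality holds as well. ∎

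### Proof of Theorem 4

**Lower bound.** Order $\mathcal Z$ by decreasing $\pi_i$, breaking ties in a fixed way, and let $J$ be the rank of the true record. The $j$-th largest entry of $\pi_i$ is at most $\|\pi_i\|_2/\sqrt j$. Since $z_i$ has conditional law $\pi_i$,
$$\Gamma_i=\mathbb E\frac{\pi_i(z_i)}{\|\pi_i\|_2}\le\mathbb EJ^{-1/2}.$$

Fix $S_{-i}$, and let $O_z$ be the set of outputs for which $z$ has rank at most $j$. Use any fixed order where the posterior is undefined. With record $i$ removed, the probabilities of the sets $O_z$ sum to $j$. By $f$-DP and concavity, $\mathbb P(J\le j)\le\beta(j/M)\le\sqrt j/\Psi_f$.

Each dyadic range of $J$ therefore contributes at most $\sqrt2/\Psi_f$, and
$$\Gamma_i\le\frac{\sqrt2(1+\log_2M)}{\Psi_f}\le\frac{3\log M}{\Psi_f}.$$
Taking $j=M$ shows that $\Psi_f\le\sqrt M$. If $n<\Psi_f/(30\log M)$, then (1) gives $\mathtt{Acc}\le0.5+0.05+0.01+0.02<0.6$.

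**Upper bound.** There is a $j$ with $\beta(j/M)\ge2j/M$ and $\sqrt j/\beta(j/M)\le3\Psi_f$. If the minimizer defining $\Psi_f$ satisfies the first condition, take it. Otherwise $\Psi_f\ge\sqrt M/2$, and $j=\lfloor M/4\rfloor$ works by concavity and $\beta(1/4)\ge1/2$.

Flag absent values with probability $r_0=j/M$ and present values with probability $r_1=\lfloor M\beta(r_0)\rfloor/M$. Adding a record changes at most one flag from $\mathrm{Bernoulli}(r_0)$ to $\mathrm{Bernoulli}(r_1)$. The power curve of this pair is piecewise linear through $(0,0)$, $(r_0,r_1)$ and $(1,1)$, so it lies below $\beta$. Symmetry of $f$ covers removal. The mechanism is thus $f$-DP, and its likelihood is described by the $M$ flags and the two probabilities.

Finally, $\gamma\ge r_1/2\ge\beta(r_0)/4$. Lemma 3 applies with $\Lambda=\gamma$ and $n=O(\Psi_f\log(2N))=o(M)$. ∎

### Proof of Theorem 5

We may again assume $n\le\sqrt M$. By Lemma 1(b), the functions $\ell$ that arise have circuits of size $K^{O(1)}$. Algorithm 1 evaluates $\ell$ at most $nM$ times, reads $c$ from its truth table, and samples from $n$ explicit distributions. So, for fixed $\ell$ and $S$, a randomized circuit of size $K^{O(1)}$ accepts with probability within $1/(2M)$ of $A_\ell(S,c)$.

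The tests $\mathrm{acc}(g,c)$ are computed exactly by comparing $g$ and $c$ at a random point. Fixing the coins of these circuits and applying the hypothesis gives (3), with an extra $1/M$ for tests of the first kind. The rest of the proof of Theorem 1 is unchanged, because $n^2+7n+2\le10n^2$. ∎

### Proof of Theorem 6

We use reverse hypercontractivity (Borell, 1982) in the following form. If $U,U'$ are jointly Gaussian standard vectors with cross-covariance $\pm\rho I$, then for measurable sets $A,B$,
$$\mathbb P(U\in A,\ U'\in B)\ge\big(\mathbb P(U\in A)\,\mathbb P(U'\in B)\big)^{1/(1-\rho)}.\tag{6}$$
The negative sign reduces to the positive one by reflecting $B$.

**Setup.** We may fix the initialization, since the claimed bound is concave in $R^+$. Stack the steps as $a=(a_1,\dots,a_T)$ and $F_a=(f_1,\dots,f_T)$, and put $V=\sum_iF_a(z_i)$. The adversary sees
$$a=V+W,\qquad b=V+\sqrt\rho\,U,$$
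where $W$ and $U$ are independent standard Gaussian vectors. By the chain rule, the density of $(a,b)$ given $S$ is proportional to $\exp(-\|a-V\|^2/2-\|b-V\|^2/2\rho)$.

Let $\kappa=1+1/\rho$ and $V_{-i}=V-F_a(z_i)$. Expanding the squares shows that the posterior of $z_i$ under the uniform prior is $\pi_{a,X_i}$, where
$$\pi_{a,v}(z)\propto e^{\langle v,F_a(z)\rangle-\kappa\|F_a(z)\|^2/2},\qquad X_i=(a-V_{-i})+\frac{b-V_{-i}}\rho=W+\frac U{\sqrt\rho}+\kappa F_a(z_i).$$

Fix a concept $c$ and $\eta\in(0,1]$, and define
$$E_a=\Big\{v:\sum_{x,y}\pi_{a,v}(x,y)\,y\,c(x)<-\eta\Big\}.$$
Let $\mathbb P_i$ be the law in which the first $i$ records come from $P_c$ and the rest from $Q$. Put $e_c=\mathbb P_0(X_i\in E_a)$, which by symmetry does not depend on $i$. The density of $P_c$ with respect to $Q$ is $1+yc(x)$. Hence, wherever $X_i\notin E_a$, the density of $(a,b,S_{-i})$ under $\mathbb P_i$ is at least $1-\eta$ times its density under $\mathbb P_{i-1}$.

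**Predicting the bad event without the other records.** For a fresh standard Gaussian vector $G$, define
$$Y_i=a-b+\kappa F_a(z_i)+\sqrt{1/\rho-\rho}\;G=W+\frac{U'}{\sqrt\rho}+\kappa F_a(z_i),$$
where $U'=-\rho U+\sqrt{1-\rho^2}\,G$. For $\lambda>0$, let $\mathcal G_i$ be the event that $\mathbb P_G(Y_i\in E_a)\le\lambda$. This event depends only on $(a,b,z_i)$.

Given $S$ and $W$, the vectors $X_i$ and $Y_i$ have the same law. Markov's inequality therefore gives $\mathbb P_0(\mathcal G_i^c)\le e_c/\lambda$.

Now fix any $S$ and $W$, and let $A$ be the set of values of $U$ for which both $X_i\in E_a$ and $\mathcal G_i$ hold. If $U'\in A$, then $Y_i\in E_a$. So (6) gives
$$\mathbb P(U\in A)^{2/(1-\rho)}\le\mathbb P(U\in A,\ U'\in A)\le\lambda\,\mathbb P(U\in A).$$
Consequently, under any distribution of the data,
$$\mathbb P(X_i\in E_a,\ \mathcal G_i)\le\lambda^{(1-\rho)/(1+\rho)}.\tag{7}$$

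**Replacing the records.** For a set $O$ of transcripts, let $u_i=\mathbb P_i(a\in O,\ \mathcal G_{i+1},\dots,\mathcal G_n)$. The event in this definition and the vector $X_i$ are functions of $(a,b,S_{-i})$. The density comparison and (7) give
$$u_{i-1}\le u_i+\eta+\lambda^{(1-\rho)/(1+\rho)}.$$
Moreover, $p_Q(O)\le u_0+ne_c/\lambda$ and $u_n=p_c(O)$. Choose $\lambda=e_c^{(1+\rho)/2}$, or let $\lambda\to0$ if $e_c=0$. Then
$$\mathrm{TV}(p_c,p_Q)\le n\big(\eta+2e_c^{(1-\rho)/2}\big).$$

**Averaging over parities.** By orthogonality, the mean square of $\sum_{x,y}\pi(x,y)yc(x)$ over all parities $c$ is at most $\|\pi\|_2^2\le\|\pi\|_\infty$. So the average of $e_c$ is at most $R^+/\eta^2$. Apply Jensen's inequality and take $\eta=(R^+)^{(1-\rho)/(4-2\rho)}$. The average total variation distance is then at most $3n\eta$. By Parseval's identity, any fixed predictor has average accuracy at most $\frac12+M^{-1/2}$. This proves the first claim.

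**Bounding $R^+$.** Put $\epsilon=T/2\sigma^2$. Relative to the run without record $i$, the likelihood ratio for $z_i=z$ is $h_z=\exp(\langle X_i,F_a(z)\rangle-\kappa\|F_a(z)\|^2/2)$. In that run, each block of $X_i$ is $\mathcal N(0,\kappa I)$ given the past. Hence $\mathbb Eh_z^\alpha\le e^{\alpha(\alpha-1)\kappa\epsilon}$ for every $\alpha>1$. The calculation (5), with $\|h\|_\infty$ in place of $\|h\|_2$, gives $R^+\le(e^{\alpha\kappa\epsilon}/M)^{1-1/\alpha}$.

Take $\rho=1/(1+2\zeta)$, so that $\kappa\epsilon\le(1-\zeta)\log M$, and take $\alpha=(1-\zeta)^{-1/2}$. Then
$$R^+\le M^{-(1-\sqrt{1-\zeta})^2}\le M^{-\zeta^2/4},\qquad\frac{1-\rho}{4-2\rho}=\frac\zeta{1+4\zeta}\ge\frac\zeta3.$$
The second claim follows. ∎
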